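# A Short Primal Proof that Wasserstein Robustness Is Gradient Regularization

Claude

*Autonomous unpublished manuscript*

Gao, Chen and Kleywegt showed that the worst-case expected loss over a small Wasserstein ball around the empirical distribution equals, to first order, the empirical loss plus a gradient-norm penalty. We prove this theorem in about a page, starting from the definition of the Wasserstein distance and using no duality theory. For orders $p>1$, one inequality gives the upper and lower bounds together, with the best constant. For $p=1$, it is enough to translate part of the sample by one fixed vector. The density hypothesis in the original statement for $p=1$ must be read as including positivity. We show that the statement is otherwise false, and we determine exactly when its conclusion holds.

*Key words:* Wasserstein distance; distributionally robust optimization; gradient regularization; coupling

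## 1. Introduction

A model fitted to a sample can be protected against overfitting by penalizing its sensitivity to the data, or by training it against perturbations of the data. Wasserstein distributionally robust stochastic optimization (DRSO) takes the second route. Given losses $\ell_\beta$ and an empirical distribution $P_n$, it solves

$$\min_{\beta}\ \sup_{Q:\,\mathcal W_p(P_n,Q)\le\alpha}\mathbb E_Q[\ell_\beta].$$

The main theorem of Gao et al. (2017, Theorem 2) says that the two routes agree to first order. For a fixed loss $\ell=\ell_\beta$ and radii $\alpha_n\to0$, it gives conditions under which, almost surely,

$$\sup_{Q:\,\mathcal W_p(P_n,Q)\le\alpha_n}\mathbb E_Q[\ell]=\mathbb E_{P_n}[\ell]+\alpha_n\|\nabla\ell\|_{P_n,p_*}+o(\alpha_n).\tag{1}$$

The original upper bound starts from a strong duality theorem. It then applies Young's inequality with free parameters, and optimizes in turn over a step length, a multiplier and those parameters. The case $p=\infty$ and the lower bound each have a separate argument. We show that none of this is needed. The paper contributes the following.

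1. **One inequality for smooth losses.** The excess of the worst-case loss over the empirical loss and the gradient penalty are suprema of two uniformly close functions over the same set. Comparing them proves both bounds for all admissible $p$, including $p=\infty$ (Proposition 1).

2. **One translation for Lipschitz losses.** For $p=1$ we keep the displacement fixed and let the displaced mass shrink. There is then no Taylor remainder to estimate, and the gradient need not be continuous (Proposition 2).

3. **The exact range of validity.** The same argument gives a necessary and sufficient condition for (1) when $p=1$ (Theorem 2). For $p>1$, the integrability exponent cannot be lowered (Example 2).

### 1.1. Related Work

*On smooth losses.* The scheme of Gao et al. (2017) is reused by Kwon et al. (2020) for perturbed samples. The journal version (Gao et al. 2024) treats piecewise smooth losses under different hypotheses.

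Working with couplings and Hölder's inequality is not our idea. Bartl et al. (2021) do so for $1<p<\infty$ and a fixed center with a finite $p$th moment. They use two limiting arguments: Wasserstein convergence of couplings for the upper bound, and dominated convergence for the lower bound. Liu et al. (2025) adapt their method. Related expansions appear in Shafiee et al. (2025) and Kuhn et al. (2025, Theorems 8.6 and 8.7).

Closest to our Proposition 1 is García Trillos and García Trillos (2022, Theorem 1.9), who combine couplings, Taylor's formula and Hölder's inequality for $p\ge2$ with a quadratic remainder. Our proof has the same ingredients, and for a uniformly Lipschitz gradient it is a condensed form of their argument. Keeping the smoothness modulus inside the expectation lets a single two-sided estimate cover the whole smooth case of (1). That case includes $1<p<2$, unbounded moduli, and data without moments.

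*On Lipschitz losses.* The upper bound by the Lipschitz constant is standard. Lower bounds obtained by moving a fraction of an atom appear in Esfahani and Kuhn (2018), Chu et al. (2024) and Chu (2026). Gao et al. (2024, Definition 1 and Theorem 2) replace the gradient by a secant slope when $p=1$, and prove a sandwich bound assuming that a suitable transport map exists. Proposition 2 uses this idea with a translation as the map. Lei et al. (2026) also find that a Lipschitz modulus governs the case $p=1$, in two-stage problems.

We know of no earlier complete proof of (1) for $p=1$ in the generality treated here. The proof in Gao et al. (2017) invokes a lower bound whose error estimate is $o(\alpha)$ only under a Hölder condition on the gradient, which that case does not assume.

Section 2 fixes notation, and Section 3 proves the theorem. Section 4 and the Appendix examine the hypotheses and are not used in the proof. Section 5 concludes.

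## 2. Preliminary

**Notation.** Let $\mathcal Z=(\mathbb R^d,\|\cdot\|)$ with an arbitrary norm, and let $\|\cdot\|_*$ be the dual norm. For $p\in[1,\infty]$, define $p_*$ by $1/p+1/p_*=1$. The points $\hat z^1,\hat z^2,\dots$ are i.i.d. with law $P_{\rm true}$, and $P_n=\frac1n\sum_{i\le n}\delta_{\hat z^i}$. As in Gao et al. (2017, Section 3.2), the loss $\ell:\mathcal Z\to\mathbb R$ is differentiable unless we say otherwise. For a random vector $U$, we write $\|U\|_{L^p}$ for the $L^p$ norm of $\|U\|$.

**Definition 1 (Wasserstein distance).** For $p\in[1,\infty]$,

$$\mathcal W_p(P,Q):=\inf\{\|U\|_{L^p}:\ Z\sim P,\ Z+U\sim Q\}.$$

**Definition 2 (Empirical norm).** For a real function $h$, let $\|h\|_{P_n,s}$ be its norm in $L^s(P_n)$. We write $\|\nabla\ell\|_{P_n,s}$ for this norm of the function $z\mapsto\|\nabla\ell(z)\|_*$.

Call a pair of random vectors $(Z,U)$ *feasible* if $Z\sim P_n$ and $\|U\|_{L^p}\le\alpha$. The infimum in Definition 1 is attained (Givens and Shortt 1984), so

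$$R_n(\alpha):=\sup_{Q:\,\mathcal W_p(P_n,Q)\le\alpha}\mathbb E_Q[\ell]-\mathbb E_{P_n}[\ell]=\sup_{(Z,U)\text{ feasible}}\mathbb E[\ell(Z+U)-\ell(Z)].\tag{2}$$

Attainment is only a convenience. Every upper bound below is continuous in $\alpha$, so one could instead use couplings of cost at most $\alpha'$ and let $\alpha'\downarrow\alpha$.

For $p>1$, the penalty is a supremum over the same pairs:

$$\alpha\|\nabla\ell\|_{P_n,p_*}=\sup_{(Z,U)\text{ feasible}}\mathbb E\langle\nabla\ell(Z),U\rangle.\tag{3}$$

This is Hölder's inequality with its equality case. Explicitly, let $N=\|\nabla\ell\|_{P_n,p_*}$. At each sample point choose a unit vector $v(z)$ with $\langle\nabla\ell(z),v(z)\rangle=\|\nabla\ell(z)\|_*$. The supremum is attained at $U=\alpha(\|\nabla\ell(Z)\|_*/N)^{p_*-1}v(Z)$, where $0^0=1$, or at $U=0$ if $N=0$.

## 3. Asymptotic Equivalence of Robustness and Regularization

**Theorem 1 (Asymptotic equivalence).** *Assume one of the following.*

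(i) *$p=1$, the loss $\ell$ is Lipschitz, and $P_{\rm true}$ has a density that is positive almost everywhere on $\mathcal Z$.*

(ii) *For some $\kappa\in(0,1]$ and $h:\mathcal Z\to\mathbb R$,*

$$\|\nabla\ell(z)-\nabla\ell(z')\|_*\le h(z')\|z-z'\|^\kappa\qquad\text{for all }z,z'\in\mathcal Z.\tag{4}$$

*Moreover, $p\in[1+\kappa,\infty]$ and $h\in L^r(P_{\rm true})$, where $r=p/(p-\kappa-1)$. Here $r=\infty$ if $p=1+\kappa$, and $r=1$ if $p=\infty$.*

*Let $\alpha_n$ be positive random variables, possibly dependent on the sample, that tend to zero almost surely. Then (1) holds almost surely.*

**Remark 1.** In (i), Gao et al. (2017) ask for a continuous density on $\mathcal Z$. We do not need continuity. Some positivity is needed, and their proof uses it implicitly: Example 1 refutes the statement for a continuous density with compact support. Theorem 2 gives the exact criterion, and so covers every instance of the literal statement that is true.

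The proof uses two finite-sample estimates, one for each case.

**Proposition 1 (Smooth losses).** *If (4) holds and $p\in[1+\kappa,\infty]$, then for every sample and every $\alpha>0$,*

$$\bigl|R_n(\alpha)-\alpha\|\nabla\ell\|_{P_n,p_*}\bigr|\le\frac{\alpha^{1+\kappa}}{1+\kappa}\,\|h\|_{P_n,r}.$$

*Proof of Proposition 1.* By (4), the gradient is continuous and

$$|\ell(z+u)-\ell(z)-\langle\nabla\ell(z),u\rangle|=\Bigl|\int_0^1\langle\nabla\ell(z+tu)-\nabla\ell(z),u\rangle\,dt\Bigr|\le\frac{h(z)\|u\|^{1+\kappa}}{1+\kappa}.$$

Hence, for every feasible pair, the expectations in (2) and (3) differ by at most

$$\frac{\mathbb E\bigl[h(Z)\|U\|^{1+\kappa}\bigr]}{1+\kappa}\le\frac{\|h\|_{P_n,r}\,\alpha^{1+\kappa}}{1+\kappa},$$

by Hölder's inequality with exponents $r$ and $p/(1+\kappa)$. Their suprema therefore differ by at most the same amount. □

**Proposition 2 (Lipschitz losses).** *Let $p=1$ and let $\ell$ be $L$-Lipschitz. For $u\ne0$ and $\lambda\in\mathbb R$, consider the open set*

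$$A=\{z:\ \ell(z+u)-\ell(z)>\lambda\|u\|\}.\tag{5}$$

*If $0<\alpha\le\|u\|P_n(A)$, then $\lambda\le R_n(\alpha)/\alpha\le L$.*

*Proof of Proposition 2.* The upper bound is immediate from (2). For the lower bound, draw $Z\sim P_n$ and toss an independent coin that shows heads with probability $\alpha/(\|u\|P_n(A))$. Put $U=u$ if $Z\in A$ and the coin shows heads, and $U=0$ otherwise. Then $\mathbb E\|U\|=\alpha$ and $\ell(Z+U)-\ell(Z)\ge\lambda\|U\|$. Take expectations and use (2). □

*Proof of Theorem 1.* Under (ii), the sequence $\|h\|_{P_n,r}$ is almost surely bounded. This follows from the strong law of large numbers if $r<\infty$, and is immediate if $r=\infty$. Proposition 1 then gives (1) with remainder $O(\alpha_n^{1+\kappa})$.

Under (i), let $L$ be the least Lipschitz constant of $\ell$ and fix $\lambda<L$. By the definition of $L$, there is a $u\neq0$ for which the open set $A$ in (5) is nonempty. Let $B=\{z:\|\nabla\ell(z)\|_*>\lambda\}$. For $z\in A$,

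$$\lambda\|u\|<\ell(z+u)-\ell(z)=\int_0^1\langle\nabla\ell(z+tu),u\rangle\,dt,$$

so $z+tu\in B$ for a set of $t$ of positive measure. By translation invariance and Tonelli's theorem,

$$\operatorname{vol}(B)=\int_{\mathbb R^d}\int_0^1\mathbf 1_B(z+tu)\,dt\,dz>0.$$

Thus $A$ and $B$ both have positive probability under $P_{\rm true}$. By the strong law, almost surely $\alpha_n\le\|u\|P_n(A)$ and $P_n(B)>0$ for all large $n$. For such $n$, both $R_n(\alpha_n)/\alpha_n$ and $\|\nabla\ell\|_{P_n,\infty}$ lie in $[\lambda,L]$, the former by Proposition 2. Letting $\lambda\uparrow L$ along a sequence proves (1). □

**Remark 2.** The constant in Proposition 1 is optimal. Equality holds for $d=1$, $P_n=\delta_0$ and $\ell(z)=|z|^{1+\kappa}/(1+\kappa)$, with $h(0)=1$.

**Remark 3.** Case (i) does not need differentiability, and Proposition 2 never uses it. In the proof of the theorem, add to $B$ the points where $\ell$ is not differentiable. The same argument gives $\operatorname{vol}(B)>0$. By Rademacher's theorem the added points form a null set, so almost surely none of them is sampled.

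**Remark 4.** Proposition 2 also gives the exact equivalence for linear predictors (Gao et al. 2017, Theorem 1). Let $\ell(z)=\phi(\langle b,z\rangle)$, where $\phi$ is $K$-Lipschitz and $\phi(t)/|t|\to K$ as $t\to+\infty$ or as $t\to-\infty$. Choose a unit vector $v$ with $\langle b,v\rangle=\pm\|b\|_*$, taking the matching sign.

For $\lambda<K\|b\|_*$ and $u=tv$ with $t$ large, $A$ contains $\hat z^1$, so $\|u\|P_n(A)\ge t/n\ge\alpha$. Hence $R_n(\alpha)=\alpha K\|b\|_*$. Regression is the case $b=(\beta,-1)$. Classification with fixed labels is the case $z=yx$ and $b=\beta$.

## 4. Exact Range of the Equivalence for Lipschitz Losses

Let $p=1$, let $\ell$ be differentiable with least Lipschitz constant $L<\infty$, and let $P_{\rm true}$ be arbitrary. Define

$$G:=P_{\rm true}\text{-}\operatorname{ess\,sup}\|\nabla\ell\|_*,\qquad S:=\sup_{z\in\operatorname{supp}P_{\rm true},\ u\ne0}\frac{\ell(z+u)-\ell(z)}{\|u\|}.$$

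The quantity $S$ is the variation of Gao et al. (2024). Directional derivatives are limits of difference quotients, so $0\le G\le S\le L$.

**Theorem 2 (Exact criterion).** *For radii as in Theorem 1, almost surely $R_n(\alpha_n)/\alpha_n\to S$ and $\|\nabla\ell\|_{P_n,\infty}\to G$. Hence (1) holds if and only if $G=S$.*

*Proof of Theorem 2.* Almost surely every sample point lies in the support and has gradient norm at most $G$. Thus $\|\nabla\ell\|_{P_n,\infty}\le G$, and $R_n(\alpha)\le S\alpha$ by (2).

If $\lambda<S$, then for some $u$ the open set $A$ in (5) meets the support, so $P_{\rm true}(A)>0$. The strong law and Proposition 2 give $R_n(\alpha_n)/\alpha_n\ge\lambda$ for all large $n$. If $\lambda<G$, then almost surely some sample point has gradient norm above $\lambda$. In each case, let $\lambda$ increase to its bound along a sequence. □

In particular, (1) holds whenever $G=L$, which is the property that Gao et al. (2017) use in their proof. This is the case, for instance, if $\nabla\ell$ is continuous and $P_{\rm true}$ has full support.

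**Example 1 (A continuous density is not enough).** On $\mathbb R$, let $P_{\rm true}$ have density $(1-|z|)_+$, and let

$$\ell(z)=\int_0^z\min\{(t-1)_+,1\}\,dt.$$

This loss is convex and 1-Lipschitz, and its derivative is Lipschitz. The derivative vanishes on $[-1,1]$, so $G=0$. Since $\ell(u)/u\to1$ as $u\to\infty$, we have $S=1$. Therefore (1) fails.

## 5. Concluding Remarks

The equivalence rests on two elementary facts. For $p>1$, uniformly close functions have close suprema. For $p=1$, moving a fraction of the mass scales the cost and the gain by the same factor. Independence of the data enters the proof of Theorem 1 only through the strong law, so the theorem also holds for stationary ergodic samples.

## Appendix A: Sharpness of the Integrability Exponent

**Example 2.** Fix $\kappa$ and $p$ as in (ii). We show that (1) can fail even if $h\in L^s(P_{\rm true})$ for every $0<s<r$.

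Let $\psi$ be smooth and supported in $[0,2]$, with $\psi(1)=1$. Then $|\psi'(t)|\le C\min\{1,|t|^\kappa\}$ for some $C$. For $k\ge1$ put $w_k=2^{k/p}/k$. Place intervals $I_k=[z_k,z_k+2w_k]$ on $\mathbb R$ from left to right, so that $I_k$ is at distance at least $2^{k/\kappa}$ from all the others. Define

$$P_{\rm true}\{z_k\}=2^{-k},\qquad \ell(z)=\sum_{k\ge1}\frac{2^k}{k}\,\psi\Bigl(\frac{z-z_k}{w_k}\Bigr).$$

Then $\ell'(z_k)=0$ for all $k$, so the penalty vanishes. For $z\in I_k$ and $j\neq k$,

$$|\ell'(z)|\le Ck^\kappa2^{k/r}|z-z_k|^\kappa,\qquad |\ell'(z)|\le C2^k\le C|z-z_j|^\kappa.$$

So (4) holds at $z'=z_j$ with $h(z_j)=Cj^\kappa2^{j/r}$. It holds at every other $z'$ with some finite $h(z')$, because $\ell$ is smooth and $\ell'(z)=O(|z|^\kappa)$ at infinity. This $h$ belongs to $L^s(P_{\rm true})$ for all $0<s<r$.

Let $k_n$ be the largest $k$ with $P_n\{z_k\}\ge2^{-k-1}$. It exists because $P_n$ has finite support and $\sum_k2^{-k-1}<1$. By the strong law $k_n\to\infty$, so $\alpha_n:=1/k_n\to0$ almost surely.

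For $k=k_n$, move mass $2^{-k-1}$ from $z_k$ to $z_k+w_k$. This costs at most $2^{-k/p}w_k=\alpha_n$ and raises the expected loss by $\alpha_n/2$. Hence $R_n(\alpha_n)\ge\alpha_n/2$, and (1) fails.
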